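# On the Absolute Stability of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Wir fragen, welche monotonen Variationsungleichungen in reflexiven Banach-Räumen unter allen monotonen Störungen stabil sind, die in der schwachen Topologie und im Parameter gemeinsam oberhalbstetig sind. Für Probleme aus einer überall definierten monotonen Funktion und einem konvexen Term beweisen wir eine notwendige und eine hinreichende Bedingung, die bei ausgeglichener (z. B. gerader) Energie übereinstimmen.

Исследуется, какие монотонные вариационные неравенства в рефлексивных банаховых пространствах устойчивы при всех монотонных возмущениях, совместно полунепрерывных сверху в слабой топологии и по параметру. Для задач со всюду определённой монотонной функцией и выпуклым слагаемым доказаны необходимое условие и достаточное условие, совпадающие при сбалансированной (например, чётной) энергии.

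We ask which monotone variational inequalities in reflexive Banach spaces are stable under all monotone perturbations that are jointly upper semicontinuous in the weak topology and the parameter (for nets, not only sequences). For problems given by an everywhere defined monotone function and a convex term we prove a necessary and a sufficient condition, which coincide if the energy is balanced, e.g. even. A bounded linear monotone equation in Hilbert space has this property if and only if its operator is invertible and has compact symmetric part.

## 1. Introduction

A stability theorem for a parameter-dependent problem usually has hypotheses of two kinds. Some say that the data depend semicontinuously on the parameter. The others keep the solutions of all neighbouring problems in one bounded set. Which individual problems make the hypotheses of the second kind unnecessary?

LÊ VĂN CHÓNG [8] studied the family

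$$x\in C,\qquad f(x,y,t)\le 0\quad\text{for all } y\in C \tag{$P_t$}$$

under Assumption 2.1 below. He proved stability when certain level sets are uniformly bounded near $t^0$. He also showed that boundedness at $t^0$ suffices in finite dimensions, or when these sets lie in a pointed cone. Later work on non-coercive problems by ADLY, ERNST and THÉRA [1] and HE [6] uses well-positioned sets, a notion extended by MARINACCI and MONTRUCCHIO [9]. In the negative direction, BEER and LUCCHETTI [3] showed that generic well-posedness of convex minimization fails for the Mosco topology in infinite dimensions. The question closest to ours is that of PINELIS [11], who determined the convex functions of one real variable whose infimum is stable under all pointwise convergent convex perturbations.

We call a problem *absolutely stable* if every family through it that satisfies Assumption 2.1 is stable. One might expect coercivity to favour this property, but the opposite is true. In an infinite-dimensional Hilbert space the equation $x=0$ is not absolutely stable, whereas $Jx=0$ is, for every bounded invertible skew operator $J$. The latter problem has no coercivity, and its constraint set is the whole space.

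Theorems 2.1 and 2.2 give a sufficient and a necessary condition for problems formed from an everywhere defined monotone function and a convex term. Theorem 2.3 shows that these conditions coincide when the energy of the problem is balanced. Section 3 contains a complete classification of bounded linear monotone equations in reflexive spaces, and some nonlinear cases.

In what follows $X$ is a real reflexive Banach space, not necessarily separable, and $B$, $B^*$ are the closed unit balls of $X$, $X^*$. The set $C\subset X$ is closed and convex, and is translated so that $0\in C$. The letter $T$ denotes a metric space with an accumulation point $t^0$. As in [8], $C\times T$ carries the product of the weak and the metric topology. We take this convention literally: semicontinuity is topological, not merely sequential. This matters; see Remark 2.1.

## 2. Definitions and main results

Let $\mathcal M(C)$ be the class of functions $k:C\times C\to\mathbf R$ such that, for all $x,y\in C$:

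- $k(x,x)\le0$ and $k(x,y)+k(y,x)\ge0$ (monotonicity);
- $\lambda\mapsto k(x+\lambda(y-x),y)$ is lower semicontinuous on $[0,1]$ (hemicontinuity);
- $k(x,\cdot)$ is concave and weakly upper semicontinuous.

Then $k(x,x)=0$. We fix $g\in\mathcal M(C)$ and consider the problem

$$x\in C,\qquad g(x,y)\le0\quad\text{for all }y\in C. \tag{P}$$

**Assumption 2.1** ([8]): We have $f(\cdot,\cdot,t)\in\mathcal M(C)$ for every $t\in T$, and $f(x,\cdot,\cdot)$ is upper semicontinuous on $C\times T$ for every $x\in C$.

Let $S(t)$ be the solution set of $(P_t)$. The family is *stable at* $t^0$ if $S(t)$ is non-empty, convex and weakly compact for all $t$ near $t^0$, and every weakly open set containing $S(t^0)$ contains $S(t)$ for all $t$ near $t^0$. Problem (P) is *absolutely stable* if this holds for every $T$ and every $f$ satisfying Assumption 2.1 with $f(\cdot,\cdot,t^0)=g$. For instance, all families $g+tk$, $0\le t\le1$, with $k\in\mathcal M(C)$ are admitted.

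**Assumption 2.2:** We have $g(x,y)=h(x,y)+\varphi(x)-\varphi(y)$, where $h\in\mathcal M(X)$ and $\varphi:C\to\mathbf R$ is convex and lower semicontinuous with $\varphi(0)=0$.

This is no restriction if $C=X$. It also covers convex minimization on $C$, and mixed variational inequalities with a monotone hemicontinuous operator defined on $X$.

A *minorant* of a function on $C$ will be a continuous affine function $\ell$ on $X$ which lies below it on $C$. Its slope is denoted by $\ell'\in X^*$. For $x\in X$ put

$$E_x(y)=h(y,x)+\varphi(y)\qquad(y\in C).$$

Each $E_x$ has a minorant, since $E_x\ge-h(x,\cdot)+\varphi$. Moreover,

$$E_{(x+x')/2}\ge\tfrac12(E_x+E_{x'})\quad(x,x'\in X),\qquad g(y,x)=E_x(y)-\varphi(x)\quad(x,y\in C). \tag{2.1}$$

We call $E=E_0=g(\cdot,0)$ the *energy*. Let $D$ be the convex set of slopes of its minorants, and let $W$ be the linear span of $D-D$. The sets

$$D_m=\{z\in mB^*:\ z\le E+m\text{ on }C\}$$

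are weakly compact and convex, and increase to $D$. Hence $W$ is the union of the increasing weakly compact sets $m(D_m-D_m)$. For an equation $Ax=0$ on $X$ we have $E(y)=\langle Ay,y\rangle$, and $D$ is the domain of $F_A(0,\cdot)$, where $F_A$ is the function of FITZPATRICK [5].

An *escape sequence* is a weakly null sequence of unit vectors $u_n$ such that $\rho_nu_n\in C$ for some numbers $\rho_n\to\infty$. A set $Z\subset X^*$ *dominates* a weakly null sequence of unit vectors $u_n$ if there are positive numbers $\eta_n\to0$ with the following property: for every $v\in X^*$ there are $m\in\mathbf N$ and $z_1,\dots,z_m\in Z$ such that

$$\langle v,u_n\rangle\le m\max\{\eta_n,\langle z_1,u_n\rangle,\dots,\langle z_m,u_n\rangle\}\quad\text{for all }n. \tag{2.2}$$

Domination passes to subsequences. By the uniform boundedness principle, the numbers $\eta_n$ alone can never bound all $v$ in this way.

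We also need a solvability condition.

**(S)** For every $v\in X^*$ there are $\lambda>0$ and $x\in C$ with $g(x,y)\le\lambda\langle v,x-y\rangle$ for all $y\in C$.

**Theorem 2.1:** *Let Assumption 2.2 and condition* (S) *hold. If $W$ dominates no escape sequence, then* (P) *is absolutely stable.*

The proof rests on three lemmas. In the third we write $\theta\cdot z=\sum\theta_iz_i$ for $\theta\in\mathbf R^m$ and $z\in(X^*)^m$.

**Lemma 2.1** (MOSCO [10: Lemma 3.1, Theorem 3.1]): *For $k\in\mathcal M(C)$, the set of $x\in C$ with $k(x,y)\le0$ for all $y\in C$ equals the set of $x\in C$ with $k(y,x)\ge0$ for all $y\in C$. It is closed and convex, and it is non-empty if $C$ is bounded.*

**Lemma 2.2:** *Let $F_1,F_2,\dots\subset X^*$ be weakly closed sets with empty norm interior, let $U\subset X^*$ be weakly compact, and let $r>0$. Then there are a weakly compact set $K\subset U+rB^*$ meeting no $F_j$, and a norm compact set $R$, such that $U\subset K+R$.*

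**Lemma 2.3:** *Let $(u_n)$ be a weakly null sequence of unit vectors. Let $W\subset X^*$ be a linear subspace which is the union of increasing weakly compact sets $W_j$. Let $H_n^m\subset X^*$ $(m,n\in\mathbf N)$ be weakly compact sets with the following properties.*

(a) *If $m$ is fixed, $n_j\to\infty$, $s_j\in H^m_{n_j}$ and $s_j\rightharpoonup s$, then $s\in W$.*

(b) *For every $v\in X^*$ there are $m$ and $z\in(mB^*)^m$ such that*

$$\forall n\ge m\ \ \exists\,\theta\in[-m,m]^m:\qquad \theta\cdot z\in H_n^m,\quad \langle v,u_n\rangle\le\langle\theta\cdot z,u_n\rangle+\frac mn. \tag{2.3}$$

*Then $W$ dominates $(u_n)$.*

For a single $v$, the functionals $\theta\cdot z$ in (2.3) approach $W$, but at a rate that depends on $v$. The point of Lemma 2.3 is that one rate can be made to serve for all $v$.

**Proof of Lemma 2.2:** We modify the usual proof of Baire's theorem. Put $U_0=U$ and $r_1=r/2$, and suppose that a weakly compact set $U_{j-1}$ and $r_j>0$ have been constructed. For every $v\in U_{j-1}$ choose $p\in r_jB^*$ with $v+p\notin F_j$. Then choose a weakly closed weak neighbourhood $N$ of $v$ such that $N+p$ misses $F_j$. Finitely many of these neighbourhoods $N_i$ cover $U_{j-1}$. Let $R_j$ be the set of the corresponding $p_i$, and put

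$$U_j=\bigcup_i\big((N_i\cap U_{j-1})+p_i\big).$$

This set is weakly compact and misses the weakly closed set $F_j$, so it has positive norm distance from $F_j$. Choose $0<r_{j+1}\le r_j/2$ such that $U_j+2r_{j+1}B^*$ misses $F_j$. Now let

$$K=\bigcap_{j\ge0}(U_j+2r_{j+1}B^*),\qquad R=\Big\{-\sum_{j\ge1}p_j:\ p_j\in R_j\Big\}.$$

Then $K$ is weakly compact, lies in $U+rB^*$ and meets no $F_j$, and $R$ is norm compact. For $v\in U$ we can choose $p_j\in R_j$ successively so that $v+p_1+\dots+p_j\in U_j$. Since $\sum_{i>j}r_i\le2r_{j+1}$, we obtain $v+\sum p_j\in K$. ∎

**Proof of Lemma 2.3:** Let $\Gamma_m$ be the set of pairs $(v,z)\in X^*\times(mB^*)^m$ satisfying (2.3). It is weakly closed, because $\theta$ ranges over a compact set. Its projection to $X^*$ is weakly closed, because $z$ ranges over a weakly compact set. These projections cover $X^*$, so by Baire's theorem one of them has a norm interior point. We fix this $m$.

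Put $L(z)=\{\theta\in\mathbf R^m:\theta\cdot z\in W\}$. Let $Z_{k,j}$ be the set of $z\in(mB^*)^m$ for which there are orthonormal vectors $\theta^1,\dots,\theta^k\in\mathbf R^m$ with all $\theta^i\cdot z\in W_j$. This set is weakly compact, and $\dim L(z)\ge k$ if and only if $z\in\bigcup_jZ_{k,j}$. The sets

$$V_{k,j}=\{v:\ (v,z)\in\Gamma_m\text{ for some }z\in Z_{k,j}\}$$

are weakly closed. Let $k\in\{0,\dots,m\}$ be the largest number for which some $V_{k,j_0}$ contains a ball, say $v_0+2rB^*$. Lemma 2.2, applied to $F_j=V_{k+1,j}$, gives a weakly compact set $K\subset V_{k,j_0}$ meeting no $V_{k+1,j}$, and a norm compact set $R$, with

$$v_0+rB^*\subset K+R.$$

The set $Q=\{z\in Z_{k,j_0}:(v,z)\in\Gamma_m\text{ for some }v\in K\}$ is weakly compact, and $\dim L(z)=k$ for every $z\in Q$. With the convention $\sup\emptyset=0$, we claim that

$$\gamma_n:=\sup\{\operatorname{dist}(\theta,L(z)):\ z\in Q,\ \theta\in[-m,m]^m,\ \theta\cdot z\in H_n^m\}\to0 .$$

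Otherwise there are $n_j\to\infty$ and corresponding $z^{(j)}$, $\theta^{(j)}$ for which the distances stay above a positive number. Each $L(z^{(j)})$ has an orthonormal basis which $z^{(j)}$ maps into $W_{j_0}$. Passing to a subsequence, we may assume that $z^{(j)}\rightharpoonup z\in Q$, that $\theta^{(j)}\to\theta$, and that these bases converge. The limit system is mapped by $z$ into $W_{j_0}$. Since $\dim L(z)=k$, it is a basis of $L(z)$. By (a) we have $\theta\in L(z)$. Therefore $\operatorname{dist}(\theta^{(j)},L(z^{(j)}))\to0$, a contradiction.

Now let $v\in K$. Choose $z\in Q$ with $(v,z)\in\Gamma_m$, and an orthonormal basis $\theta^1,\dots,\theta^k$ of $L(z)$. Split the vector $\theta$ in (2.3) into its components in $L(z)$ and $L(z)^\perp$. For $n\ge m$ this gives

$$\langle v,u_n\rangle\le c\Big(\sum_{i=1}^k|\langle\theta^i\cdot z,u_n\rangle|+\gamma_n+\frac1n\Big),$$

where $c$ depends only on $m$, and $\pm\theta^i\cdot z\in W$. Put

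$$\eta_n=\gamma_n+\frac1n+|\langle v_0,u_n\rangle|+\sup_{p\in R}|\langle p,u_n\rangle| .$$

Since $R$ is norm compact, $\eta_n\to0$. Every element of $rB^*$ lies in $K+R-v_0$, and so satisfies an estimate of the form (2.2). The finitely many indices $n<m$ are covered by increasing the constant. By homogeneity, the same holds for every element of $X^*$. ∎

**Proof of Theorem 2.1:** Suppose that a family $f$ satisfying Assumption 2.1, with $f(\cdot,\cdot,t^0)=g$, is not stable at $t^0$. We construct an escape sequence dominated by $W$.

*Step 1.* By Lemma 2.1, Problem $(P_t)$ with $C\cap nB$ in place of $C$ has a solution. A solution $x$ with $\|x\|<n$ solves $(P_t)$ itself, because for $y\in C$ and small $\lambda>0$,

$$0\ge f(x,x+\lambda(y-x),t)\ge\lambda f(x,y,t).$$

Suppose that, for some $n$ and all $t$ near $t^0$, no solution of the truncated problem has norm $n$. Then the closed convex set $S(t)$ meets $nB$ but not its boundary. Hence it is non-empty and contained in $nB$. If $t_j\to t^0$, $x_j\in S(t_j)$ and $x_j\rightharpoonup x$, then

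$$g(y,x)\ge\limsup f(y,x_j,t_j)\ge0\quad\text{for all }y\in C,$$

so $x\in S(t^0)$. By weak compactness of $nB$ the family would be stable.

Consequently there are $t_n\to t^0$ and $w_n\in C$ with $\|w_n\|=n$ such that $f_n=f(\cdot,\cdot,t_n)$ satisfies

$$f_n(x,w_n)\ge-f_n(w_n,x)\ge0\quad\text{for all }x\in C\cap nB. \tag{2.4}$$

Put $u_n=w_n/n$, and let $u$ be the weak limit of a subsequence. Given $v\in X^*$, take $\lambda$ and $x$ from (S). By concavity and (2.4), $f_n(x,x+(w_n-x)/n)\ge0$ for large $n$. In the limit,

$$0\le g(x,x+u)\le-\lambda\langle v,u\rangle.$$

As $v$ is arbitrary, $u=0$. Thus $(u_n)$ is an escape sequence.

*Step 2.* Let $H_n^m$ consist of all $\tau(a-r)$, where $0\le\tau\le m$, $a,r\in mB^*$, and for some $x\in C\cap mB$,

$$\langle a,y\rangle\le g(y,x)+m,\qquad\langle r,y\rangle\le f_n(y,x)+m\qquad\text{for all }y\in C. \tag{2.5}$$

These sets are weakly compact, since $g(y,\cdot)$ and $f_n(y,\cdot)$ are weakly upper semicontinuous.

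To check (a) of Lemma 2.3, pass to a subsequence along which $\tau$ converges and $a,r,x$ converge weakly. By Assumption 2.1, the limits satisfy (2.5) with $g$ in place of $f_n$. Hence $a$ and $r$ are slopes of minorants of $E_x$. If $b$ is the slope of a minorant of $E_{-x}$, then (2.1) shows that $(a+b)/2$ and $(r+b)/2$ belong to $D$. Therefore $\tau(a-r)\in W$.

*Step 3.* To check (b), fix $v\in X^*$ and take $\lambda$ and $x$ from (S). The function $f(x,\cdot,\cdot)$ vanishes at $(x,t^0)$ and is upper semicontinuous there. So there are $z_1,\dots,z_k\in X^*$ such that, with $p(d)=\max_i|\langle z_i,d\rangle|$ and for all large $n$,

$$f_n(x,y)\le1\quad\text{whenever }y\in C,\ p(y-x)\le1 .$$

Since $f_n(x,\cdot)$ is concave and $f_n(x,x)=0$, it follows that $f_n(x,y)\le1+p(y-x)$ for all $y\in C$. By the Hahn–Banach theorem there is a continuous affine function lying above $f_n(x,\cdot)$ on $C$ and below $1+p(\cdot-x)$ on $X$. Thus

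$$f_n(x,y)\le1+\langle r_n,x-y\rangle\quad(y\in C), \tag{2.6}$$

where $|r_n|\le p$, that is, $r_n$ lies in the absolutely convex hull of $z_1,\dots,z_k$.

Taking $y=w_n$ and using (2.4), we get $\langle r_n,u_n\rangle\le c/n$ with $c$ independent of $n$. By monotonicity, (S) and (2.6) yield

$$g(y,x)\ge\langle\lambda v,y-x\rangle,\qquad f_n(y,x)\ge\langle r_n,y-x\rangle-1 .$$

Put $s_n=\lambda^{-1}(\lambda v-r_n)$. If $m$ is large enough, then for all $n\ge m$ we have

$$s_n\in H_n^m,\qquad\langle v,u_n\rangle\le\langle s_n,u_n\rangle+m/n.$$

So (2.3) holds with $z=(v,z_1,\dots,z_k,0,\dots,0)$. By Lemma 2.3, $W$ dominates $(u_n)$, contrary to the hypothesis. ∎

**Remark 2.1:** Step 3 needs a weak neighbourhood, and sequential semicontinuity would not suffice. On $\ell^2$, with unit vectors $e_k$, define $Je_{2k-1}=e_{2k}$ and $Je_{2k}=-e_{2k-1}$. For $Jx=0$ we have $E=0$ and $W=\{0\}$, so this equation is absolutely stable. Let $Q_n$ annihilate the coordinates $2n-1$ and $2n$, and put $A_nx=JQ_nx-e_{2n}/n$. These operators are monotone and have no zeros. Since $A_nx\to Jx$ in norm for each $x$, the functions $\langle A_nx,x-y\rangle$ nevertheless satisfy the sequential version of Assumption 2.1.

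We turn to the converse.

**Theorem 2.2:** *Let Assumption 2.2 hold and let* (P) *be absolutely stable. Then* (S) *holds, and there is no escape sequence $(u_n)$ such that $D$ dominates $(-u_n)$.*

We first strengthen the property of domination.

**Lemma 2.4:** *Let $(u_n)$ be an escape sequence with numbers $\rho_n$, and let $D$ dominate $(-u_n)$. After passing to a subsequence, there are $m\in\mathbf N$ and positive numbers $\beta_n\to0$ with $\rho_n\beta_n\to\infty$ such that the following holds. For every $v\in X^*$ and $c>0$ there is a finite set $Z\subset D_m$ with*

$$\min_{z\in Z}\langle v+z,u_n\rangle\le-c\beta_n\quad\text{for all large }n.$$

**Proof:** Put $y_n=-u_n$. Let $V_m$ be the set of $v$ satisfying (2.2) for $(y_n)$ with some $z_1,\dots,z_m\in D_m$. These sets are weakly closed, they increase to $X^*$, and $V_m+V_{m'}\subset V_{m+m'}$. By Baire's theorem some $V_m$ contains a ball. Adding a set $V_{m'}$ which contains the negative of its centre, and enlarging $m$, we obtain $m^{-1}B^*\subset V_m$. Fix $z_0\in D_m$.

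The closed span $Y$ of the $y_n$ is separable and reflexive. So there are $v_j\in X^*$ whose restrictions to $Y$ are dense in $Y^*$. We may assume $\rho_n>0$. Put

$$\beta_n=\eta_n+\rho_n^{-1/2}+|\langle z_0,y_n\rangle|+\sum_j\frac{|\langle v_j,y_n\rangle|}{2^j(1+\|v_j\|)} .$$

Then $\beta_n\to0$ and $\rho_n\beta_n\to\infty$. For every $w\in m^{-2}B^*$ there is a finite set $Z\subset D_m$, containing $z_0$, with

$$\langle w,y_n\rangle\le\beta_n+\max_{z\in Z}\langle z,y_n\rangle\quad\text{for all }n. \tag{2.7}$$

The sequence $y_n/\beta_n$ is unbounded. Hence there is $v_*\in\frac12m^{-2}B^*$ with $\langle v_*,y_n\rangle/\beta_n\to+\infty$ along a subsequence, to which we pass.

Given $v$, the Hahn–Banach theorem provides $j$ and $v'\in\frac12m^{-2}B^*$ with $-v=v_j+v'$ on $Y$. Applying (2.7) to $w=v'+v_*$, we get

$$\max_{z\in Z}\langle v+z,y_n\rangle\ge\langle v_*,y_n\rangle-\langle v_j,y_n\rangle-\beta_n .$$

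Since $\langle v_j,y_n\rangle=O(\beta_n)$, the right-hand side exceeds $c\beta_n$ for all large $n$. ∎

**Proof of Theorem 2.2:** Condition (S) follows from the stability of the families $g(x,y)-t\langle v,x-y\rangle$, $0\le t\le1$. Now let $(u_n)$, $\rho_n$, $m$ and $\beta_n$ be as in Lemma 2.4. We construct a family that is not stable. Skew saddle functions were attached to monotone operators by KRAUSS [7], and the regularization in Step 2 is of the sup-inf type used for saddle functions, cf. ATTOUCH and WETS [2].

*Step 1.* Put

$$G(x,y)=\tfrac12\big(g(y,x)-g(x,y)\big),\qquad\Pi_n=\{z\in nB^*:\langle z,u_n\rangle\le-\beta_n\}.$$

Then $G(x,y)=-G(y,x)$ and $G\ge-g$. We claim:

(∗) *For $x,y_0\in C$ and $\varepsilon>0$ there is a finite set $\Lambda$ of minorants of $G(x,\cdot)$ such that $\ell(y_0)>-g(x,y_0)-\varepsilon$ for all $\ell\in\Lambda$, and for every large $n$ some $\ell\in\Lambda$ has $\ell'\in\Pi_n$.*

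The function $-g(x,\cdot)$ is convex and lower semicontinuous. So it has a minorant $\ell_0$ with $\ell_0(y_0)>-g(x,y_0)-\varepsilon$, and $\ell_0$ is also a minorant of $G(x,\cdot)$. By (2.1),

$$G(x,\cdot)\ge\tfrac14E+\tfrac14E_{2x}-\tfrac12\varphi(x)+\tfrac12\ell_0\ge\tfrac14E+\ell_1$$

for some continuous affine function $\ell_1$. Hence, for $z\in D_m$ and $0<\theta<1$, the function

$$\ell_z=(1-\theta)\ell_0+\theta\big(\ell_1+\tfrac14(z-m)\big)$$

is a minorant of $G(x,\cdot)$. As $D_m$ is bounded, we can fix $\theta$ so small that $\ell_z(y_0)>-g(x,y_0)-\varepsilon$ for all $z\in D_m$. The slope of $\ell_z$ is $\frac\theta4(v+z)$, with $v$ independent of $z$. Lemma 2.4 with $c=4/\theta$ now proves (∗).

*Step 2.* Let $\Lambda_0$ be the set given by (∗) for $x=y_0=0$ and $\varepsilon=1$. Choose $n_0$ such that each $\Pi_n$ with $n\ge n_0$ contains the slope of a member of $\Lambda_0$. For these $n$, the function $\sigma_n(d)=\sup_{z\in\Pi_n}\langle z,d\rangle$ is sublinear and Lipschitz continuous, and $\sigma_n(u_n)\le-\beta_n$.

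Let $\mu,\nu$ range over the finitely supported probability measures on $C$, with barycentres $\bar\mu,\bar\nu$. For $x,y\in X$ define

$$L_n(x,y)=\sup_\mu\inf_\nu\Big[\iint G(x',y')\,d\mu(x')\,d\nu(y')+\sigma_n(y-\bar\nu)-\sigma_n(x-\bar\mu)\Big].$$

Since $G$ is skew, the corresponding inf-sup equals $-L_n(y,x)$. Therefore

$$L_n(x,y)\le-L_n(y,x). \tag{2.8}$$

Sublinearity of $\sigma_n$ gives

$$L_n(x,y+d)\le L_n(x,y)+\sigma_n(d),\qquad L_n(x+d,y)\ge L_n(x,y)-\sigma_n(d). \tag{2.9}$$

Let $x\in C$, and let $\ell$ be a minorant of $G(x,\cdot)$ with $\ell'\in\Pi_n$. For the point mass $\mu$ at $x$, the bracket is at least $\ell(\bar\nu)+\langle\ell',y-\bar\nu\rangle$. Thus

$$L_n(x,y)\ge\ell(y)\quad\text{for all }y\in X. \tag{2.10}$$

By (2.8) and (2.10), $L_n(0,0)$ is finite. By (2.9), $L_n$ is then finite everywhere and Lipschitz continuous. The bracket is jointly convex in $(y,\nu)$ and jointly concave in $(x,\mu)$. Hence $L_n$ is convex in $y$ and concave in $x$.

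*Step 3.* Put

$$f_n(x,y)=\tfrac12\big(L_n(y,x)-L_n(x,y)\big).$$

This function is skew, Lipschitz continuous and concave in $y$. So its restriction to $C\times C$ belongs to $\mathcal M(C)$. From (2.8) and (2.9) we obtain

$$f_n\le-L_n,\qquad f_n(x,y+\lambda u_n)\ge f_n(x,y)+\lambda\beta_n\quad(\lambda\ge0). \tag{2.11}$$

Let $T=\{0\}\cup\{1/n:n\ge n_0\}$ and $t^0=0$, and put $f(\cdot,\cdot,0)=g$, $f(\cdot,\cdot,1/n)=f_n$. Assumption 2.1 has to be checked only at points $(y_0,0)$. Given $x$ and $\varepsilon$, take $\Lambda$ from (∗). By (2.10) and (2.11),

$$f_n(x,y)\le-\min_{\ell\in\Lambda}\ell(y)\quad\text{for all large }n\text{ and all }y\in C.$$

Since $\Lambda$ is finite, the right-hand side is less than $g(x,y_0)+\varepsilon$ on a weak neighbourhood of $y_0$. Together with the upper semicontinuity of $g(x,\cdot)$, this proves Assumption 2.1.

Finally, put $\psi=\min_{\ell\in\Lambda_0}\ell$. This function is weakly continuous. If $x_n\in S(1/n)$, then

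$$0\ge f_n(x_n,\rho_nu_n)\ge-f_n(0,x_n)+\rho_n\beta_n\ge\psi(x_n)+\rho_n\beta_n,$$

so $\psi(x_n)\to-\infty$. If the family were stable, such $x_n$ would exist for all large $n$. They would eventually lie in the weakly open set $\{\psi>\min_{S(0)}\psi-1\}$, which is impossible. ∎

**Remark 2.2:** If $C$ is a cone with vertex $0$, for example $C=X$, then the perturbed problems just constructed have no solution at all. Indeed, $x+u_n\in C$ for $x\in C$, and $f_n(x,x+u_n)\ge\beta_n>0$.

We call the energy *balanced* if $W=\bigcup_{\lambda>0}\lambda(D-z_0)$ for some $z_0\in D$. This is the case if $D$ has a norm interior point. It is also the case if $C=-C$ and $E$ is the sum of an even function and a continuous linear one, for then $D$ has a centre of symmetry.

**Theorem 2.3:** *Let Assumption 2.2 hold and let the energy be balanced. Then* (P) *is absolutely stable if and only if* (S) *holds and $W$ dominates no escape sequence.*

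**Proof:** Suppose that $W$ dominates $(u_n)$. Since $W=-W$, it also dominates $(-u_n)$. Write the functionals in (2.2) as $\lambda(z-z_0)$ with $z\in D$, and replace $\eta_n$ by $\eta_n+|\langle z_0,u_n\rangle|$. This shows that $D$ dominates $(-u_n)$. The assertion now follows from Theorems 2.1 and 2.2. ∎

**Remark 2.3:** Theorems 2.1 and 2.2 do not require balance. We have not decided whether their conditions are equivalent without it.

## 3. Special cases

Let $A:X\to X^*$ be a bounded linear monotone operator and let $b\in X^*$. The equation

$$Ax=b \tag{3.1}$$

is Problem (P) with $C=X$ and $g(x,y)=\langle Ax-b,x-y\rangle$.

**Proposition 3.1:** *Equation* (3.1) *is absolutely stable if and only if $A$ is bijective and there is no infinite-dimensional subspace on which $\langle Ay,y\rangle\ge c\|y\|^2$ with some $c>0$.*

**Proof:** Put $a(x,y)=\frac12(\langle Ax,y\rangle+\langle Ay,x\rangle)$ and $q(y)=a(y,y)^{1/2}$. Then $q$ is a continuous seminorm and $E=q^2-b$. By scaling $y$ one finds

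$$W=\{z\in X^*:|z|\le cq\text{ for some }c\},\qquad D=W-b;$$

compare the description of the enlargements of $A$ in [4: Proposition 4.13]. So the energy is balanced.

Condition (S) means that $A$ is surjective. A surjective $A$ is also injective. Indeed, $Ax=0$ gives $q(x)=0$, hence $a(x,\cdot)=0$, hence $\langle Ay,x\rangle=0$ for all $y$. By Theorem 2.3, it remains to show that $W$ dominates some weakly null sequence of unit vectors if and only if $q\ge c\|\cdot\|$ on an infinite-dimensional subspace for some $c>0$.

Let $Y$ be such a subspace, which we may take closed. By reflexivity it contains a weakly null sequence of unit vectors. By the Hahn–Banach theorem, every $v\in X^*$ agrees on $Y$ with an element of $W$. So $W$ dominates this sequence.

Conversely, let $W$ dominate $(u_n)$. Then $|\langle v,u_n\rangle|=O(\eta_n+q(u_n))$ for every $v$. By the uniform boundedness principle, $q(u_n)$ does not tend to zero. Since $u_n\rightharpoonup0$, we can pass to a subsequence such that

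$$q(u_n)\ge\kappa>0,\qquad\sum\eta_n^2<\infty,\qquad|a(u_n,u_k)|\le2^{-n-k}\quad(n\ne k).$$

For finite sums $y=\sum_{n\ge N}\alpha_nu_n$ this gives

$$\Big|q(y)^2-\sum\alpha_n^2q(u_n)^2\Big|\le4^{1-N}\|\alpha\|_2^2. \tag{3.2}$$

In particular $q(y)\le c_1\|\alpha\|_2$, so $(\langle z,u_n\rangle)\in\ell^2$ for every $z\in W$. Applying (2.2) to $\pm v$, we get $(\langle v,u_n\rangle)\in\ell^2$ for every $v\in X^*$. The closed graph theorem now yields $\|y\|\le c_2\|\alpha\|_2$. For large $N$, (3.2) gives

$$q(y)\ge\frac\kappa2\|\alpha\|_2\ge\frac\kappa{2c_2}\|y\| .$$

Thus the vectors $u_n$, $n\ge N$, are linearly independent and span a subspace of the required kind. ∎

**Corollary 3.1:** *If $X$ is a Hilbert space, then* (3.1) *is absolutely stable if and only if $A$ is invertible and $A+A^*$ is compact.*

**Proof:** By the spectral theorem, a non-negative self-adjoint operator is non-compact if and only if its quadratic form is coercive on an infinite-dimensional subspace. ∎

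In particular, in an infinite-dimensional Hilbert space the regularization $A+\varepsilon I$, $\varepsilon>0$, always destroys absolute stability.

**Corollary 3.2:** *If $X$ has no subspace isomorphic to $\ell^2$, then* (3.1) *is absolutely stable if and only if $A$ is bijective.*

**Proof:** A closed subspace on which $q$ is equivalent to the norm is isomorphic to a Hilbert space. ∎

The next two results concern nonlinear problems with large and with small energy.

**Proposition 3.2:** *Let Assumption 2.2 hold, and let $E(y)\ge c\|y\|-M$ on $C$ with constants $c>0$ and $M$. Then* (P) *is absolutely stable if and only if $C$ has no escape sequence. In particular, no such problem on an infinite-dimensional space $C=X$ is absolutely stable.*

**Proof:** Here $D\supset cB^*$. So the energy is balanced, and $W=X^*$ dominates every escape sequence. Let $\lambda\|v\|<c$. A solution $x$ of the problem in (S), truncated to $C\cap nB$, satisfies $E(x)\le\lambda\langle v,x\rangle$. Hence $\|x\|<n$ for large $n$, and (S) follows as in Step 1 of the proof of Theorem 2.1. Now apply Theorem 2.3. ∎

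**Proposition 3.3:** *Let $C=X$, and let $E$ be weakly sequentially upper semicontinuous at $0$. Then* (P) *is absolutely stable if and only if* (S) *holds.*

**Proof:** Necessity follows from Theorem 2.2. Let $(u_n)$ be an escape sequence. For $z\in D_m$ and $\lambda>0$,

$$\lambda|\langle z,u_n\rangle|\le\max\{E(\lambda u_n),E(-\lambda u_n)\}+m .$$

Hence $\varepsilon_n^m=\sup_{z\in D_m}|\langle z,u_n\rangle|$ tends to zero as $n\to\infty$ (we put $\varepsilon_n^m=0$ if $D_m$ is empty). Since $\varepsilon_n^m\le m$, also $\varepsilon_n=\sum_m2^{-m}\varepsilon_n^m\to0$. Moreover, $\langle z,u_n\rangle=O(\varepsilon_n)$ for every $z\in W$. By the uniform boundedness principle, $W$ does not dominate $(u_n)$. Apply Theorem 2.1. ∎

Proposition 3.3 covers the equations $Jx+Kx=b$, where $J$ is bounded, linear and skew, and $K$ is monotone, hemicontinuous and maps bounded sets to relatively norm compact sets.

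**Example 3.1:** On the circle, the equation $u'+u=b$, posed in $H^{1/2}$ with $b\in H^{-1/2}$, is absolutely stable. Its operator is the Fourier multiplier $1+ik$, which is bijective, and its quadratic form $\|u\|_{L^2}^2$ is compact. The equation $-u''+u=b$, posed in $H^1$, is not absolutely stable.

**Example 3.2:** Let $X=\ell^2$ and $2\le p<\infty$, and let $J$ be as in Remark 2.1. The equation

$$Jx+(|x_k|^{p-2}x_k)_k=0$$

is absolutely stable if and only if $p>2$.

For $p=2$ this follows from Corollary 3.1. Let $p>2$. The nonlinear term has Lipschitz constant $(p-1)r^{p-2}$ on $rB$, so the contraction principle gives (S). Here $E(y)=\sum|y_k|^p$ and $W=\ell^{p'}$, where $p'=p/(p-1)<2$. Suppose that $W$ dominates $(u_n)$. Passing to a subsequence, we have $\sum\eta_n<\infty$ and $\sum\|u_n-y_n\|<\infty$ for some disjointly supported unit vectors $y_n$. By Hölder's inequality, $(\langle z,u_n\rangle)\in\ell^{p'}$ for $z\in W$. By (2.2) the same then holds for every $v\in\ell^2$. This is false for $v=\sum\alpha_ny_n$ with $\alpha\in\ell^2\setminus\ell^{p'}$. So Theorem 2.1 applies, although the energy does not satisfy the hypothesis of Proposition 3.3.

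**Example 3.3:** The complementarity problem treated in [8] for $\mathbf R^n_+$ behaves quite differently on $C=\ell^2_+$. Let $g(x,y)=\langle Mx,x-y\rangle$, where $M:\ell^2\to\ell^2$ is any monotone hemicontinuous operator, and fix $z_0\in D$. Then $D\supset z_0-C$. For $v\in\ell^2$, the element $z=z_0-|z_0|-|v|$ of $D$ satisfies $\langle v,-e_n\rangle\le\langle z,-e_n\rangle$ for all $n$. Thus $D$ dominates $(-e_n)$, and $(e_n)$ is an escape sequence. By Theorem 2.2 and Remark 2.2, the problem belongs to a family satisfying Assumption 2.1 in which no other member has a solution.
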